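# A Short Proof of Recursive Feasibility and Robust Stability for Adaptive Output Feedback MPC, with Corrected Limit Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the guarantees that Dey and Bhasin state for their adaptive output feedback model predictive control (MPC) scheme. The plant is linear, with polytopic constraints and uncertainty. We use their assumptions of a common quadratically stabilizing gain, an invariant initial error set, and an invariant terminal set that accommodates the prediction error. Any initially feasible run then remains feasible, has bounded signals, and converges exponentially to explicit sets. The proof needs neither optimality nor an analysis of the adaptation law. Our limit sets are in general larger than those named in the original proof, and an exact example shows that the named sets need not attract the trajectories. They become attractive under an additional linear nesting constraint, which preserves the initial feasible region.

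## I. Introduction

Model predictive control (MPC) enforces hard constraints by planning over a finite horizon and replanning at every step. When neither the model nor the state is known, the plan is built from estimates that change between steps. A guarantee must then show that the plan survives these changes and that replanning does not prevent convergence.

Tubes were developed for additive disturbances in [1], [2], combined with parameter learning in [3], and combined with a Luenberger observer in [4]. An adaptive observer handles unknown parameters and states together in [5]. Dey and Bhasin [6] extend that design to multivariable plants with disturbances. The later works [7], [8] analyze different controllers, based on adaptive tube geometry and moving horizon estimation, respectively. We know of no other proof for the controller of [6].

The main result [6, Theorem 2] states that initial feasibility gives bounded signals and robust exponential stability. The latter is explained there as exponential convergence of the state and its estimate to sets that depend on the uncertainty bounds. The proof uses a Lyapunov analysis of the adaptation law, multi-step prediction error bounds, and a vertex-by-vertex feasibility argument. The theorem names no limit sets. Its proof obtains a set $\mathbb Z$ from the contraction of the last tube section and then treats $\mathbb Z$ as the limit set of the estimate. It does not show that the estimate ever reaches that section.

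In this paper, feasibility follows from one observer identity and one set inclusion. Stability follows by solving the two terminal recursions and rescaling a predicted trajectory. Under Assumptions 1–3 below, taken from [6], the results are as follows.

- For the unmodified controller, Theorems 1 and 2 give recursive feasibility, boundedness and robust exponential stability. The last tube section converges to $\mathbb Z$. The estimate converges to the set of states that can be steered into $\mathbb Z$ within the horizon. If $\mathbb Z$ is not a neighborhood of the origin, an arbitrarily small enlargement serves as this target.
- Convergence of the estimate to $\mathbb Z$ itself is false in general (Section VI). It holds if successive tubes are nested, which can always be enforced.

Shifting the previous tube is the standard feasibility argument [1]–[3], and the terminal recursions are from [6]. The transition relation that removes the vertex inputs is taken from [9]. Steering a state through a chain of sets regardless of the cost appears in [10], [11], and deducing stability from feasibility is the theme of [12]. None of these works is needed to check the proofs.

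### A. Notations

The symbols $\oplus$, $\ominus$, $\otimes$ and $\mathbf{co}$ denote the Minkowski sum, Pontryagin difference, Kronecker product and convex hull. The integers from $a$ to $b$ form $\mathbb I_a^b$. The norm $\|\cdot\|$ is Euclidean, and $\|x\|_P^2\triangleq x^\top Px$. Points are identified with singletons. Convergence to a set is measured by
$$\operatorname{dist}(S,S')\triangleq\sup_{s\in S}\inf_{s'\in S'}\|s-s'\|,$$
which is subadditive under Minkowski sums. The subscript $i|t$ marks a prediction made at time $t$ for time $t+i$.

## II. Problem Formulation

The plant and its constraints are
$$x_{t+1}=Ax_t+Bu_t+d_t,\quad y_t=Cx_t,\quad x_t\in\mathbb X,\quad u_t\in\mathbb U,\tag{1}$$
where $x_t\in\mathbb R^n$, $d_t\in\mathbb D$ and $C=[I_q\ \ 0]$. The sets $\mathbb X,\mathbb U,\mathbb D$ are convex polytopes containing the origin. The realization is in observable canonical form, so only $B$ and the first $q$ columns of $A$ are unknown.

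Let $F$ be a Schur stable matrix that shares the known columns of $A$, and put $W(x,u)\triangleq[I_n\otimes(Cx)^\top\ \ I_n\otimes u^\top]$. A parameter vector $\hat p$ corresponds to a model $(\hat A,\hat B)$ through
$$W(x,u)\hat p=(\hat A-F)x+\hat Bu.\tag{2}$$
The true model corresponds to $p$.

**Assumption 1.** The vector $p$ lies in a known convex polytope $\Pi$, whose models form the set $\mathbb M$. For the given weights $Q,R\succ0$, there are $P\succ0$ and $K$ such that every $G=\hat A+\hat BK$ with $(\hat A,\hat B)\in\mathbb M$ satisfies
$$P-G^\top PG\succeq Q+K^\top RK.\tag{3}$$

## III. Robust Adaptive Observer

The observer of [6] is
$$M_{t+1}=FM_t+W(x_t,u_t),\quad M_0=0,\quad \hat x_t=M_t\hat p_t+F^t\hat x_0.\tag{4}$$
Starting from $\hat p_0\in\Pi$, the estimate $\hat p_t$ is the Euclidean projection onto $\Pi$ of
$$\hat p_{t-1}+\kappa\phi_t(I_q+\phi_t^\top\phi_t)^{-1}(y_t-CF^t\hat x_0-\phi_t^\top\hat p_{t-1}),\tag{5}$$
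where $\phi_t\triangleq(CM_t)^\top$ and $0<\kappa<2$. Theorems 1 and 2 use only that $\hat p_t\in\Pi$.

Let $(\hat A_t,\hat B_t)$ be the model of $\hat p_t$, and put $G_t\triangleq\hat A_t+\hat B_tK$ and $\tilde x_t\triangleq x_t-\hat x_t$. Solving $x_{t+1}=Fx_t+W(x_t,u_t)p+d_t$ and subtracting (4) gives
$$\tilde x_t=F^t\tilde x_0+M_t(p-\hat p_t)+\sum_{k=0}^{t-1}F^{t-1-k}d_k.\tag{6}$$
By (4), $M_{t+1}\hat p_t+F^{t+1}\hat x_0=F\hat x_t+W(x_t,u_t)\hat p_t$. Hence, by (2),
$$\hat x_{t+1}=\hat A_t\hat x_t+\hat B_tu_t+(\hat A_t-F)\tilde x_t+M_{t+1}(\hat p_{t+1}-\hat p_t).\tag{7}$$

## IV. Components of the COCP

This section recalls the sets that enter the constrained optimal control problem (COCP) of [6].

### A. Constraint for the State Estimate

Define
$$\Omega(S)\triangleq\{W(x,u)(p'-p'')\mid x\in S,\ u\in\mathbb U,\ p',p''\in\Pi\},$$
$$\Omega^{yu}_t\triangleq\bigoplus_{k=0}^{t-1}F^k\Omega(\mathbb X),\qquad \Omega^d_t\triangleq\bigoplus_{k=0}^{t-1}F^k\mathbb D,\qquad \Omega_t\triangleq\Omega^{yu}_t\oplus\Omega^d_t.\tag{8}$$
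Empty sums equal $\{0\}$. The sums also converge for $t=\infty$, and $\Omega_\infty=F^t\Omega_\infty\oplus\Omega_t$.

**Assumption 2.** The error $\tilde x_0$ lies in a known convex polytope $\widetilde{\mathbb X}_0\subset\mathbb X$ that contains the origin and satisfies $F\widetilde{\mathbb X}_0\oplus\Omega_1\subseteq\widetilde{\mathbb X}_0$.

The error sets and tightened constraints are
$$\widetilde{\mathbb X}_t\triangleq F^t\widetilde{\mathbb X}_0\oplus\Omega_t,\qquad \widehat{\mathbb X}_t\triangleq\mathbb X\ominus\widetilde{\mathbb X}_t.\tag{9}$$
By Assumption 2, the sets $\widetilde{\mathbb X}_t$ decrease. Thus the $\widehat{\mathbb X}_t$ are increasing convex subsets of $\mathbb X$ containing the origin. Let $\widehat{\mathbb X}$ be the closure of their union.

### B. Prediction Error

With $\bar\Omega_t\triangleq\bigcup_{(\hat A,\hat B)\in\mathbb M}(\hat A-F)\widetilde{\mathbb X}_t$, the prediction error sets are
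$$\mathcal E_{t,i}\triangleq\bar\Omega_{t+i}\oplus i\,\Omega(\widehat{\mathbb X}_{t+i})\oplus\Omega^{yu}_{t+i+1}.\tag{10}$$
Each contains the origin.

### C. Tubes and Terminal Set

Fix a horizon $N\ge1$ and a polytope $\mathbb H=\mathbf{co}\{h^{[1]},\dots,h^{[\delta]}\}$ containing the origin. The tube sections are $\mathbb T_{i|t}\triangleq\alpha_{i|t}\oplus\beta_{i|t}\mathbb H$. For $i<N$, the vertex $s^{[j]}_{i|t}\triangleq\alpha_{i|t}+\beta_{i|t}h^{[j]}$ carries an input $v^{[j]}_{i|t}$.

**Assumption 3.** There are $\zeta_1\in[0,1)$, $\zeta_2\ge0$ and a set $\widehat{\mathbb X}_{\rm TS}\subseteq\widehat{\mathbb X}_N$ with $K\widehat{\mathbb X}_{\rm TS}\subseteq\mathbb U$ such that, for all $G$ in Assumption 1, all $t$, all $\alpha$ and all $\beta\ge0$,
$$G\mathbb H\subseteq\zeta_1\mathbb H,\qquad\mathcal E_{t,N-1}\subseteq\zeta_2\mathbb H,\tag{11}$$
$$\alpha\oplus\beta\mathbb H\subseteq\widehat{\mathbb X}_{\rm TS}\ \Longrightarrow\ G\alpha\oplus(\zeta_1\beta+\zeta_2)\mathbb H\subseteq\widehat{\mathbb X}_{\rm TS}.\tag{12}$$

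This is [6, Assumption 4]. There $\zeta_2\mathbb H$ covers a set $\bar\Omega_\varepsilon$ that is introduced, and used in the proof, as a common bound on all $\mathcal E_{t,N-1}$. The formula given for $\bar\Omega_\varepsilon$ provides such a bound when its tightened state set contains $\widehat{\mathbb X}$. If that set is computed from outer approximations of $\Omega_\infty$, then (11) should be checked directly. We do not need [6, Assumption 3] or controllability.

## V. The COCP and Its Guarantees

At time $t$, the controller of [6] minimizes
$$J\triangleq\sum_{j=1}^\delta\Big(\sum_{i=0}^{N-1}\big(\|s^{[j]}_{i|t}\|_Q^2+\|v^{[j]}_{i|t}\|_R^2\big)+\|s^{[j]}_{N|t}\|_P^2\Big)\tag{13}$$
subject to the following, for all $i\in\mathbb I_0^{N-1}$ and $j\in\mathbb I_1^\delta$:
$$\alpha_{0|t}=\hat x_t,\quad\beta_{0|t}=0,\quad\beta_{i+1|t}\ge0,\tag{13a}$$
$$\alpha_{N|t}=G_t\alpha_{N|t-1}\quad\text{if }t\ge1,\tag{13b}$$
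$$\beta_{N|t}\le\zeta_1\beta_{N|t-1}+\zeta_2\quad\text{if }t\ge1,\tag{13c}$$
$$\mathbb T_{i|t}\subseteq\widehat{\mathbb X}_{t+i},\quad v^{[j]}_{i|t}\in\mathbb U,\tag{13d}$$
$$\mathbb T_{N|t}\subseteq\widehat{\mathbb X}_{\rm TS},\tag{13e}$$
$$\hat A_ts^{[j]}_{i|t}+\hat B_tv^{[j]}_{i|t}\in\mathbb T_{i+1|t}\ominus\mathcal E_{t,i}.\tag{13f}$$
It applies $u_t=v^{[j]}_{0|t}$ for any $j$. We allow it to use any feasible solution, optimal or not.

A solution at time $t\ge1$ is called *nested* if
$$\mathbb T_{i|t}\subseteq\mathbb T_{i+1|t-1}\qquad\forall i\in\mathbb I_1^{N-1}.\tag{14}$$
This condition is linear in the decision variables. It is not part of the COCP and is assumed only where stated.

### A. Properties of the COCP

**Lemma 1.** Let Assumptions 1 and 2 hold, and let $\hat x_k\in\widehat{\mathbb X}_k$ and $u_k\in\mathbb U$ for all $k\le t$. Then
$$\tilde x_t\in F^t\tilde x_0\oplus\Omega_t\subseteq\widetilde{\mathbb X}_t,\qquad x_t\in\mathbb X,\qquad\hat x_{t+1}\in(\hat A_t\hat x_t+\hat B_tu_t)\oplus\mathcal E_{t,0}.$$

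*Proof.* By induction, $x_k\in\mathbb X$ for $k<t$. For $p',p''\in\Pi$, it follows that
$$M_t(p'-p'')=\sum_{k<t}F^{t-1-k}W(x_k,u_k)(p'-p'')\in\Omega^{yu}_t.$$
Now (6) gives the first claim and (9) gives the second. The displayed inclusion therefore also holds at $t+1$, and (7) gives the third claim. ∎

#### 1) Recursive feasibility

**Theorem 1.** Let Assumptions 1–3 hold and let the COCP be feasible at $t=0$. Whichever feasible solutions were used earlier, the COCP has a feasible solution at every $t\ge1$, and even a nested one. Moreover, $x_t\in\mathbb X$, $u_t\in\mathbb U$ and $\hat x_{t+1}\in\mathbb T_{1|t}$ for all $t$.

*Proof.* Write $S\to_{t,i}S'$ if every $s\in S$ has an input $v\in\mathbb U$ with $(\hat A_ts+\hat B_tv)\oplus\mathcal E_{t,i}\subseteq S'$. By convexity, vertex inputs in $\mathbb U$ satisfying (13f) exist exactly when $\mathbb T_{i|t}\to_{t,i}\mathbb T_{i+1|t}$.

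Suppose feasible solutions have been used up to time $t$, and abbreviate $T_i\triangleq\mathbb T_{i|t}$. Lemma 1 and (13f) give $x_t\in\mathbb X$ and $\hat x_{t+1}\in T_1$. Put
$$T_{N+1}\triangleq G_{t+1}\alpha_{N|t}\oplus(\zeta_1\beta_{N|t}+\zeta_2)\mathbb H.$$
At time $t+1$, the tube $\{\hat x_{t+1}\},T_2,\dots,T_{N+1}$ satisfies (13a)–(13e) and (14), by (12) and $T_N\subseteq\widehat{\mathbb X}_{\rm TS}\subseteq\widehat{\mathbb X}_{t+N}$. Since $\hat x_{t+1}\in T_1$, it suffices to show that $T_i\to_{t+1,i-1}T_{i+1}$ for $i\in\mathbb I_1^N$.

For $i=N$, take $v=Ks$ and use (11). For $i<N$, keep the input $v$ that served $s$ at time $t$. The model update moves the successor by $W(s,v)(\hat p_{t+1}-\hat p_t)\in\Omega(\widehat{\mathbb X}_{t+i})$, and (10) gives
$$\Omega(\widehat{\mathbb X}_{t+i})\oplus\mathcal E_{t+1,i-1}\subseteq\mathbf{co}(\mathcal E_{t,i}).$$
As $T_{i+1}$ is convex, the same input still serves. ∎

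#### 2) Stability and boundedness

Put
$$\bar\beta\triangleq\frac{\zeta_2}{1-\zeta_1},\qquad\mathbb Z\triangleq\bar\beta\,\mathbb H.$$
The sets $\mathbb Z$ and $\mathbb Z\oplus\Omega_\infty$ are those named in the proof in [6], with the scaling factor at the upper bound given there.

Fix a compact convex set $\mathbb Z'\supseteq\mathbb Z$ that contains a ball of radius $a>0$ about the origin. If $0\in\operatorname{int}\mathbb Z$, take $\mathbb Z'=\mathbb Z$. Let $\mathbb S$ be the set of starting points $z_0$ of trajectories
$$z_{i+1}=\hat Az_i+\hat Bv_i,\quad z_i\in\widehat{\mathbb X},\quad v_i\in\mathbb U\quad(i<N),\qquad z_N\in\mathbb Z',\tag{15}$$
with $(\hat A,\hat B)\in\mathbb M$.

Robust exponential stability of a set [4] means that the distance of the closed-loop state from it is at most $c\gamma^t$ times its initial value, for all admissible uncertainties. Constraints (13b) and (13c) make the last tube section part of that state. We therefore use
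$$\rho_t\triangleq\operatorname{dist}(\hat x_t,\mathbb S)+\operatorname{dist}(\tilde x_t,\Omega_\infty)+\operatorname{dist}(\mathbb T_{N|t},\mathbb Z).$$

**Theorem 2.** Let Assumptions 1–3 hold. There are $c>0$ and $\gamma\in(0,1)$, depending only on the design data and $\mathbb Z'$, such that every run that is feasible at $t=0$ has the following properties.

(i) All signals are bounded.

(ii) The closed loop is robustly exponentially stable:
$$\operatorname{dist}(x_t,\mathbb S\oplus\Omega_\infty)\le\rho_t\le c\gamma^t\rho_0.$$
The last outer-tube section satisfies $\operatorname{dist}(\mathbb T_{N|t}\oplus\widetilde{\mathbb X}_{t+N},\mathbb Z\oplus\Omega_\infty)\le c\gamma^t$.

(iii) If the solutions used are nested, then $\operatorname{dist}(\hat x_t,\mathbb Z)$ and $\operatorname{dist}(x_t,\mathbb Z\oplus\Omega_\infty)$ are at most $c\gamma^t\rho_0$ for all $t\ge N$.

*Proof.* (i) By Theorem 1, $x_t,\hat x_t\in\mathbb X$ and $u_t\in\mathbb U$. Also $\hat p_t\in\Pi$, and $M_t$ is the state of a stable filter with bounded input. This bounds the outputs, the regressor, and the estimation and prediction errors as well.

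(ii) Let $\Phi_t\triangleq G_t\cdots G_1$, with $\Phi_0=I$. By (3), the $G_t$ contract $\|\cdot\|_P$ uniformly. Hence $\|\Phi_t\|$, $\|F^t\|$ and $\zeta_1^t$ are all $O(\gamma^t)$ for some $\gamma\in(0,1)$. We bound the three terms of $\rho_t$.

*Estimation error.* Since $\Omega_\infty=F^t\Omega_\infty\oplus\Omega_t$, every bounded set $S$ satisfies
$$\operatorname{dist}(F^tS\oplus\Omega_t,\Omega_\infty)\le\|F^t\|\operatorname{dist}(S,\Omega_\infty).\tag{16}$$
This applies to $\tilde x_t$ by Lemma 1, and to $\widetilde{\mathbb X}_t$ by (9).

*Last section.* Put $\alpha\triangleq\alpha_{N|0}$ and $b\triangleq\beta_{N|0}-\bar\beta$. Constraints (13b) and (13c) give $\alpha_{N|t}=\Phi_t\alpha$ and $\beta_{N|t}-\bar\beta\le\zeta_1^tb$. Thus $r_t\triangleq\operatorname{dist}(\mathbb T_{N|t},\mathbb Z)$ decays exponentially.

To bound it relative to $r_0$, let $\sigma(\ell)\triangleq\max_{h\in\mathbb H}\ell^\top h\ge0$. Comparing support functions gives
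$$r_t\le\max_{\|\ell\|\le1}\big[\ell^\top\Phi_t\alpha+\zeta_1^tb\,\sigma(\ell)\big],$$
with equality at $t=0$. If $b>0$, that equality gives $\|\alpha\|\le r_0$ and $b\sigma(\ell)\le2r_0$. If $b\le0$, use $\sigma(\Phi_t^\top\ell)\le\zeta_1^t\sigma(\ell)$ from (11) to bound the bracket by $(\Phi_t^\top\ell)^\top\alpha+b\sigma(\Phi_t^\top\ell)\le\|\Phi_t\|r_0$. In both cases,
$$r_t\le(\|\Phi_t\|+2\zeta_1^t)\,r_0.\tag{17}$$

*State estimate.* Since $0\in\mathcal E_{t,i}$, the model $(\hat A_t,\hat B_t)$ has a trajectory $z_i\in\mathbb T_{i|t}$ with $z_0=\hat x_t$ and inputs in $\mathbb U$. Its endpoint is within $r_t$ of $\mathbb Z$, so it lies in $(1+r_t/a)\mathbb Z'$. Divide the states and inputs by $1+r_t/a$. The result satisfies (15), because $\widehat{\mathbb X}$ and $\mathbb U$ are convex and contain the origin. Hence
$$\operatorname{dist}(\hat x_t,\mathbb S)\le\|\hat x_t\|\,r_t/a.\tag{18}$$

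Both $\hat x_t$ and $\mathbb T_{N|0}$ lie in the bounded set $\mathbb X$. Part (ii) now follows from (16)–(18), $x_t=\hat x_t+\tilde x_t$ and subadditivity.

(iii) Theorem 1 and (14) give
$$\hat x_t\in\mathbb T_{1|t-1}\subseteq\mathbb T_{2|t-2}\subseteq\dots\subseteq\mathbb T_{N|t-N}.$$
So $\operatorname{dist}(\hat x_t,\mathbb Z)\le r_{t-N}$, and (16), (17) finish the proof. ∎

**Remark 1.** By Theorem 1, adding (14) to the COCP preserves recursive feasibility and the initial feasible region. For $N=1$ the condition is empty.

**Remark 2.** The proof in [6] has the gain $K$ take over inside the terminal set, although the algorithm contains no such switch. Suppose one does apply $u_t=K\hat x_t$ from a time $\tau\ge N$ with $\hat x_\tau\in\widehat{\mathbb X}_{\rm TS}$. Then $\mathcal E_{t,0}\subseteq\mathcal E_{t-N+1,N-1}\subseteq\zeta_2\mathbb H$ for $t\ge\tau$. Induction with Lemma 1, (11) and (12) gives
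$$\hat x_t\in G_{t-1}\cdots G_\tau\hat x_\tau\oplus(1-\zeta_1^{t-\tau})\mathbb Z\subseteq\widehat{\mathbb X}_{\rm TS},$$
so $\hat x_t$ converges exponentially to $\mathbb Z$. Section VI shows that such a time $\tau$ need not exist.

**Remark 3.** By (6), $\operatorname{dist}(\tilde x_t,\Omega^d_\infty)\le\|F^t\tilde x_0\|+\|M_t\|\|p-\hat p_t\|$. If $\hat p_t\to p$, then $\Omega^d_\infty$ may replace $\Omega_\infty$ in the limit sets of $x_t$. We claim an exponential rate for this refinement only when $\hat p_t$ converges exponentially.

## VI. Numerical Example

The following example is solved exactly. It shows that nesting cannot be dropped from Theorem 2(iii), even when optimal solutions are used.

Let $n=q=5$, $A=2I$, $B=C=I$, $F=0$ and $N=2$. For $0<\mu\le1/100$ and the unit vectors $e_1,\dots,e_5$, take
$$\mathbb M=\{(2\vartheta I,\vartheta I)\mid1-\mu\le\vartheta\le1\},\qquad\mathbb H=\mathbf{co}\{\pm4e_1,\pm e_2,\dots,\pm e_5\},$$
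$$\mathbb X=\mathbb H,\qquad\mathbb U=2\mathbb H,\qquad\mathbb D=6\mu\mathbb H,\qquad\widetilde{\mathbb X}_0=10\mu\mathbb H.$$
With $Q=R=I$, $K=-2I$ and $P=5I$, every $G$ vanishes, so (3) holds and $\zeta_1=0$. The definitions give
$$\Omega(\mathbb X)=4\mu\mathbb H,\qquad\widetilde{\mathbb X}_t=\Omega_\infty=10\mu\mathbb H,\qquad\widehat{\mathbb X}_t=(1-10\mu)\mathbb H,$$
$$\mathcal E_{t,0}=24\mu\mathbb H,\qquad\mathcal E_{t,1}=\zeta_2\mathbb H,\qquad\zeta_2=28\mu-20\mu^2.$$
Choose $\widehat{\mathbb X}_{\rm TS}=\mathbb Z=\zeta_2\mathbb H$. Then Assumptions 1–3 hold. So do all assumptions of [6]: every model is controllable, the invariant sets are exact, and the bounds $\Omega_\varepsilon$ and $\bar\Omega_\varepsilon$ used there both equal $\zeta_2\mathbb H\subseteq\mathbb H$.

**Proposition 1.** In this example, let $72\mu\le\xi\le4-88\mu$, $\hat p_0=p$, $\hat x_0=\xi e_1$ and $\tilde x_0=d_t=24\mu e_1$ for all $t$. Then the COCP is initially feasible, and its optimal solutions give
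$$\hat x_t=\xi e_1,\qquad x_t=(\xi+24\mu)e_1\qquad\forall t\ge0.$$

*Proof.* Suppose these equalities and $\hat p_t=p$ hold at time $t$. Put $\lambda\triangleq\xi+48\mu$, so that $120\mu\le\lambda\le4-40\mu$.

By (13e) and (13f), the section $\mathbb T_{2|t}\subseteq\zeta_2\mathbb H$ contains the translates $(2s^{[j]}_{1|t}+v^{[j]}_{1|t})\oplus\zeta_2\mathbb H$. This forces $\mathbb T_{2|t}=\zeta_2\mathbb H$ and $v^{[j]}_{1|t}=-2s^{[j]}_{1|t}$, and (13b), (13c) then hold.

Write $\mathbb T_{1|t}=\alpha\oplus\beta\mathbb H$. The vertices of $\mathbb H$ have mean zero and mean squared norm $4$, so
$$J=\text{const}+\sum_j\Big(\|v^{[j]}_{0|t}\|^2+5\|\alpha\|^2+20\beta^2\Big).$$
The first coordinate of (13f) at $i=0$ requires
$$-e_1^\top v^{[j]}_{0|t}+e_1^\top\alpha+4\beta\ge2\xi+96\mu=2\lambda.$$
Since $1+\frac15+\frac{16}{20}=2$, the Cauchy–Schwarz inequality bounds each summand below by $2\lambda^2$. Equality holds only at
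$$v^{[j]}_{0|t}=-\lambda e_1,\qquad\alpha=\tfrac\lambda5e_1,\qquad\beta=\tfrac\lambda5.$$
This point satisfies (13f), because $\beta\ge24\mu$ and
$$2\xi e_1-\lambda e_1-\alpha=(\beta-24\mu)\,4e_1\in(\beta-24\mu)\mathbb H.$$
It satisfies (13d), because $\hat x_t$ and $\mathbb T_{1|t}$ lie in $\frac\lambda4\mathbb H\subseteq(1-10\mu)\mathbb H$ and all inputs lie in $2\mathbb H$. It is therefore the unique optimizer.

It follows that $M_{t+1}p=2x_t+u_t=\xi e_1$ and $x_{t+1}=(\xi+24\mu)e_1$. Since $M_{t+1}M_{t+1}^\top$ is a multiple of $I$, the step in (5) is a positive multiple of $M_{t+1}^\top d_t$. This vector has inner product $\xi e_1^\top d_t>0$ with $p$. Projection onto the segment $\Pi=\{\vartheta p\mid1-\mu\le\vartheta\le1\}$ thus returns $\hat p_{t+1}=p$, and $\hat x_{t+1}=\xi e_1$. ∎

The sets $\mathbb Z$ and $\mathbb Z\oplus\Omega_\infty$ lie within $152\mu$ of the origin, whereas $\xi=3$ is allowed for every $\mu$. For this $\xi$, the trajectories stay at distance greater than $1$ from both sets and never enter the terminal set. No family of sets that shrinks to the origin with $\mu$ can attract them.

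In fact, any closed set that attracts all the estimates must contain $(4-88\mu)e_1$. The set $\mathbb S$ lies within $4-40\mu$ of the origin, so in this example its radius is optimal up to $48\mu$.

The cause is that a sum of vertex costs can decrease when a section is enlarged. The optimizer stretches $\mathbb T_{1|t}$ toward the origin while the actual successor stays near its far vertex. A related failure, for a different tube controller, appears in [9, Example 4].

## VII. Conclusion

Under Assumptions 1–3, the recursive feasibility, boundedness and robust exponential stability stated in [6] follow from the constraints of the COCP and the condition $\hat p_t\in\Pi$. For the unmodified controller, the estimate and the state converge exponentially to $\mathbb S$ and $\mathbb S\oplus\Omega_\infty$, which need not be small. The sets $\mathbb Z$ and $\mathbb Z\oplus\Omega_\infty$ attract the last tube sections but not necessarily the trajectories. Nesting the tubes makes them attract the trajectories on the same initial feasible region.
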